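# Testing Causal Models with Latent Confounders: Tight Bounds and an Exponential Separation from Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposed causal model has to be checked against data. For directed acyclic graphs, testing membership in a Markov equivalence class can take exponentially many conditional independence tests, and learning the class from scratch costs only a logarithmic factor more in the exponent. We solve the testing problem in the presence of latent confounders. For every class on $n$ variables, $O(n^4)$ tests certify all of its ancestral claims: if they are passed, the hidden graph is a subgraph of a member of the class and has exactly the same ancestral relations. We then determine the cost of exact membership testing, for every class, up to polynomial factors. It equals the number of classes obtainable by deleting one edge, and it is attained with polynomial time per test. Finally, we exhibit fully identifiable graphs that can be tested with $O(n^4)$ queries but need $\Omega(2^n)$ queries to learn. No such gap is possible for directed acyclic graphs.

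## 1 INTRODUCTION

Causal graphs record which variables influence which. Observational data determine such a graph only up to its Markov equivalence class (MEC), and constraint-based methods recover this class from conditional independence (CI) tests (Spirtes et al., 2000). Often a candidate class is already available, from an expert or a heuristic search, and only needs to be checked.

Zhang, Shiragur and Uhler (2024) formalized this task as *membership testing* and asked whether it is easier than learning. For directed acyclic graphs (DAGs) on $n$ nodes, they showed that $\exp(\Omega(s))$ tests are necessary and $2^s\mathrm{poly}(n)$ suffice, where $s$ is the size of the largest undirected clique of the essential graph. Franquesa Monés et al. (2026) then showed that $n^{O(s)}$ tests suffice for learning. For DAGs, therefore, testing saves at most a logarithmic factor in the exponent.

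Both results require the observed variables to be faithful to a DAG. In most applications some common causes are unmeasured, and the appropriate model is a maximal ancestral graph (MAG). This leads to our question:

> *How many CI tests does it take to check a causal hypothesis when latent confounders may be present, and is this easier than discovering it?*

We first show that the ancestral content of any hypothesis can be checked with $O(n^4)$ tests, with no restriction on degrees or cliques. This is informative even for DAGs, where the same tests certify every causal effect identified by the class, despite the exponential lower bound for membership.

We next give bounds for exact membership that match, up to polynomial factors, for every class. The clique size $s$ no longer governs the cost: a DAG with $s=2$ can need $\Omega(2^n)$ tests once confounded alternatives are allowed.

Finally, we separate testing from learning by an essentially maximal gap, $O(n^4)$ against $\Omega(2^n)$. The gap occurs on graphs that are alone in their class, whereas DAGs with this property can be learned with polynomially many tests (Shiragur et al., 2024).

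**Organization.** Section 2 collects definitions and known facts. Section 3 states the results and defines our tests. Sections 4 and 5 prove the lower and upper bounds, Section 6 proves the separation, and Section 7 discusses limitations.

### 1.1 Related Works

The MEC of a MAG can be learned by FCI (Spirtes et al., 2000; Zhang, 2008). Known guarantees on the number of tests are exponential in the degree or in related sparsity parameters (Claassen et al., 2013; Akbari et al., 2021; Meek and Sadeghi, 2026). Akbari et al. also prove a worst-case lower bound for learning.

Earlier work on checking latent-variable models concerns the independences that a graph implies. Under faithfulness, $O(n^2)$ of them imply the rest (Sadeghi and Lauritzen, 2014). For arbitrary distributions, Jeong et al. (2025) list a sufficient set with polynomial delay. Such checks certify no orientation, since mutually independent variables pass all of them.

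The DAG tester of Zhang et al. (2024) rests on Chickering's (2002) proof of Meek's conjecture. No such theorem is available for MAGs (see Hu and Evans, 2024), and we do not use one.

We borrow several ideas. The edge-deletion adversary comes from Zhang et al. (2024). Our class-I tests follow the logic of minimal separators in Claassen and Heskes (2011). Orienting a graph by a partial order appears in Bernstein et al. (2020). Our tight sets are an induced-subgraph variant of the parametrizing sets of Hu and Evans (2020). The peeling in Appendix C is related to the removable variables of Akbari et al. (2021).

## 2 PRELIMINARIES

### 2.1 Graph Definitions

Graphs have a node set $V$ of size $n$. Two nodes are joined by at most one edge, which is directed ($u\to v$) or bidirected ($u\leftrightarrow v$). We write $u *\!\!\to v$ for either, and say that this edge is *into* $v$. Non-adjacency is written $u\not\sim v$.

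The parents and ancestors of a set $X$ are $\mathrm{pa}_G(X)$ and $\mathrm{an}_G(X)\supseteq X$. The set $X$ is *ancestral* if $\mathrm{an}_G(X)=X$. A *sink* is a node without children. Nodes joined by a bidirected edge are *spouses*, and a *district* is a connected component of the bidirected edges. We write $G[X]$ for an induced subgraph, $G-ab$ for $G$ without the edge between $a$ and $b$, and $X\pm v$ for adding or removing a node.

A graph is *ancestral* if $u*\!\!\to v$ implies $v\notin\mathrm{an}(u)$. An interior node of a path or walk is a *collider* if both of its edges are into it. A *collider path* is one whose interior nodes are all colliders; a single edge qualifies. A collider walk between distinct nodes contains a collider path between them.

### 2.2 M-Separation and Conditional Independence

A path is *active* given $C$ if its non-colliders avoid $C$ and its colliders lie in $\mathrm{an}(C)$. The set $C$ *separates* $A$ and $B$ if no path between them is active. A *MAG* is an ancestral graph in which every non-adjacent pair has a separator. Every DAG with latent variables has a MAG with the same separations and ancestral relations among the observed nodes. We use the following facts (Richardson and Spirtes, 2002).

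**(F1)** The *augmented graph* on an ancestral set $Z$ joins two nodes if $G[Z]$ has a collider path between them. The set $C$ separates $A$ and $B$ if and only if it meets every path between them in the augmented graph on $\mathrm{an}(A\cup B\cup C)$.

**(F2)** A pair $x\not\sim y$ has a separator if and only if there is no *inducing path*, that is, no collider path between them inside $\mathrm{an}(x,y)$. In that case $\mathrm{an}(x,y)\setminus\{x,y\}$ is a separator.

**(F3)** A separator of $x,y$, restricted to a subgraph containing $x,y$, separates them there. Adding a node of $\mathrm{an}(x,y)\setminus\{x,y\}$ to a separator gives a separator. A *minimal* separator, one from which no single node can be dropped, lies in $\mathrm{an}(x,y)$. (The last two claims follow from (F1).)

**(F4)** The *marginal* $G^X$ is the MAG on $X$ in which $u,v$ are adjacent if no subset of $X$ separates them, with $u\to v$ exactly when $u\in\mathrm{an}_G(v)$. It has the same separations as $G$ among subsets of $X$.

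**Independence Query Oracles.** The data are Markov and faithful to a hidden MAG $H$. A CI test $(A,B\mid C)$ reveals whether $C$ separates $A$ and $B$ in $H$.

### 2.3 Markov Equivalence Classes

MAGs are *equivalent* if they have the same separations. The class of $G$ is $[G]$, and we call its elements *members*. An edge mark is *invariant* if all members share it.

A path $(x,q_1,\dots,q_k,z,y)$ with $k\ge0$ is *discriminating* for $z$ if $x\not\sim y$ and each $q_i$ is a collider and a parent of $y$. The case $k=0$ is an unshielded triple.

**(F5)** (Spirtes and Richardson, 1996.) On such a path, $z$ lies in every separator of $x,y$ if it is a non-collider, and in none otherwise. Two MAGs are equivalent if and only if they have the same skeleton and agree on the collider status of $z$ on every path discriminating in both.

Thus equivalent MAGs have equivalent induced subgraphs. Also, two MAGs with the same skeleton are equivalent if every non-adjacent pair has a common separator in them.

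**(F6)** (Zhao et al., 2005.) A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. Equivalent MAGs have the same minimal collider paths.

**(F7)** (Zhang and Spirtes, 2005, Lemma 1.) Suppose $a\to b$ is the only directed path from $a$ to $b$. Replacing it by $a\leftrightarrow b$ gives an equivalent MAG unless there is a *witness path* $x*\!\!\to r_1\leftrightarrow\cdots\leftrightarrow r_j=a$, with $j\geq1$, $x\not\sim b$, and every $r_i$ a parent of $b$.

**(F8)** (Zhang and Spirtes, 2005, Proposition 2.) For every member $F$, some member contains all directed edges of $F$ and has only invariant bidirected edges.

**(F9)** (Maathuis and Colombo, 2015, Lemma 7.5.) If an edge between $u$ and $v$ has an invariant arrowhead at $u$, then every path from $u$ to $v$ has an invariant arrowhead pointing back towards $u$.

The invariant marks, and a member with only invariant bidirected edges, can be computed in polynomial time (Zhang, 2008). Equivalence can also be decided in polynomial time (Ali et al., 2009).

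## 3 MAIN RESULTS

**Testing Problem.** Given a MAG $G$ and oracle access to a hidden MAG $H$, decide whether $H\in[G]$.

A *deletion* of the edge $ab$ is a MAG of the form $G'-ab$ with $G'\in[G]$. Let $\nu_{ab}$ be the number of MECs among the deletions of $ab$, and let $\nu=\max_{ab}\nu_{ab}$.

**Theorem 1.** *For every $G$, any adaptive randomized algorithm that solves the testing problem with error probability at most $1/3$ needs at least $(\nu-n^2)/3$ CI tests.*

**Theorem 2.** *There is a deterministic non-adaptive algorithm that solves the testing problem, for every $G$, with $O(n^4)+\sum_{ab}\nu_{ab}$ CI tests and polynomial time per test.*

So if $T$ tests are optimal for a class, our algorithm uses $O(n^2T+n^4)$. We show in Section 4 that $\nu\le 4^d$ when the maximum degree is $d$. The polynomial part of the algorithm has its own guarantee.

**Theorem 3.** *From any $G$ one can compute $O(n^4)$ CI tests in polynomial time with the following property. If $H$ answers them as $G$ does, then $H$ is a subgraph of some $F\in[G]$ with $\mathrm{an}_H=\mathrm{an}_F$.*

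These tests either refute the hypothesis or prove every statement about ancestry that holds throughout $[G]$. This covers all claims that one variable does or does not cause another, and all logical combinations of such claims.

**Corollary 4.** *If $G$ and $H$ are DAGs and $H$ passes these tests, then $H$ is a subgraph of a DAG in $[G]$.*

*Proof.* Apply (F8) to $F$. Since $G$ is a DAG, no bidirected edge is invariant. ∎

In this case the true causal model is also a causal model on a DAG of the class. Every interventional formula valid throughout the DAG class is therefore correct.

**Theorem 5.** *For every $n\geq 5$ there is a family of MAGs, each alone in its MEC, with the following properties. Each can be tested against all MAGs with $O(n^4)$ CI tests. Given that $H$ lies in the family, deciding whether one fixed node is an ancestor of another needs $\Omega(2^n)$ CI tests, even with error probability $1/3$.*

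Any MEC can be learned with $n^22^n$ tests, so brute force is essentially optimal for learning this family.

### 3.1 Overview of Techniques

**Lower Bound.** We show that, apart from fewer than $n^2$ exceptional classes, one CI test can expose at most one class of deletions of a given edge.

**Upper Bound.** We orient the skeleton of $G$ by the unknown ancestral order of $H$, and aim to show that the result is a member of $[G]$. The difficulty is that it may contain an inducing path, and there are exponentially many candidates. We show that any such failure can be located in one of polynomially many node sets, the maximal *bridges*, where three tests detect it. After that, $H$ can differ from a member only by missing edges.

### 3.2 Canonical CI Test Oracles

**Definition 6.** A set $Z$ is *tight* if any two of its nodes are joined by a collider path in $G[Z]$. A nonempty set $W\subseteq V\setminus\{x,y\}$ *spans* $x,y$ if $W$, $W+x$ and $W+y$ are tight. It is a *bridge* of $x\not\sim y$ if, in addition, $G[W+x+y]$ has no collider path between $x$ and $y$.

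Two nodes are joined by a collider path in $G[Z]$ exactly when the rest of $Z$ does not separate them in $G[Z]$. Hence all members have the same tight sets and bridges. The following criterion is immediate.

**(T)** A set $Z$ is tight if it contains a nonempty set $D$, connected by bidirected edges, such that every node of $Z\setminus D$ has an edge into $D$. Conversely, if $Z$ is tight, the district of any sink of $G[Z]$ is such a set $D$. In particular, all sinks of $G[Z]$ lie in one district.

**Lemma 7.** *Let $W$ span $x\not\sim y$ in a MAG. The following are equivalent:*

1. *$W$ is a bridge;*
2. *$W\subseteq\mathrm{pa}(x)$ or $W\subseteq\mathrm{pa}(y)$;*
3. *$W$ lies in every separator of $x,y$;*
4. *$W$ lies in some separator of $x,y$.*

*The inclusion-maximal bridges of $x,y$ can be listed in polynomial time.*

The proof is in Appendix A. By (T) and Lemma 7, the nodes $q_1,\dots,q_k$ of a discriminating path form a bridge when $k\ge1$. If $z$ is a non-collider, the whole interior is a bridge.

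Fix a minimal separator $S_{xy}$ in $G$ for each $x\not\sim y$. Call a set *closed* if it contains $S_{xy}$ whenever it contains non-adjacent $x,y$. Intersections of closed sets are closed. By (F3), ancestral sets of members are closed. We say that $H$ *passes* a test if it gives the same answer as $G$.

**Definition 8 (Class-I CI Tests).** For each $x\not\sim y$, test $x$ against $y$ given $S_{xy}$, and given each set obtained from $S_{xy}$ by adding or removing one node.

**Definition 9 (Class-II CI Tests).** For each $x\not\sim y$ and each ordered pair $q\ne z$ lying in a common bridge of $x,y$, fix one maximal bridge $W$ containing both. Test
$$(x,q\mid W-q),\qquad(q,z\mid W-q-z),\qquad(z,y\mid W-z).$$
In $G$, all three answers are "dependent".

**Definition 10 (Class-III CI Tests).** For each edge $ab$ and each MEC of deletions of $ab$, test $(a,b\mid C)$ for one set $C$ separating $a,b$ in that class.

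## 4 LOWER BOUND

For a deletion $H$ of $ab$, let $K(H)$ be the union of the bridges of $a,b$ in $H$. It depends only on $[H]$.

**Lemma 11.** *Let $H_1,H_2$ be non-equivalent deletions of $ab$. After possibly swapping them, there is a path $\delta$ between $a$ and $b$, discriminating for a node $z$ in both, on which $z$ is a collider in $H_1$ and a non-collider in $H_2$. In particular, $z\in K(H_2)\setminus K(H_1)$.*

*Proof.* By (F5), the graphs disagree on some common discriminating path. Every non-adjacent pair $x,y$ other than $a,b$ has the common separator $S_{xy}$, so the endpoints are $a$ and $b$. The last claim follows from (F5) and Lemma 7. ∎

Thus $K(H)$ determines $[H]$. Moreover, $z$ is a parent of $a$ or $b$ in $H_2$ and of neither in $H_1$. Hence $\nu_{ab}\le2^c$, where $c\le2d$ counts the other nodes that have a non-invariant mark on an edge to $a$ or $b$.

Call a deletion $H=G'-ab$ *order-preserving* if $\mathrm{an}_H=\mathrm{an}_{G'}$.

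**Lemma 12.** *Fewer than $n^2$ classes of deletions of $ab$ contain no order-preserving deletion.*

*Proof.* Take a deletion $G'-ab$ from such a class. The deleted edge must be directed, say $a\to b$, and must be the only directed path from $a$ to $b$. It cannot be made bidirected within $[G]$, so (F7) gives a witness path. Label the class by $(b,x,r_1)$. Since $r_1$ is adjacent to $b$ and $x$ is not, there are fewer than $n^2$ labels.

Suppose non-equivalent deletions $H_i=G_i-ab$, $i=1,2$, share a label. Take $\delta$ and $z$ from Lemma 11. In $G_2$, the interior of $\delta$ lies in $\mathrm{an}(a,b)=\mathrm{an}(b)$. The neighbor of $b$ on $\delta$ is therefore a non-collider. So $\delta=(a,q_1,\dots,q_k,z,b)$, and its interior nodes are parents of $b$. Also $\delta$ is into $a$, since otherwise there would be a second directed path from $a$ to $b$.

Using the witness path of $G_2$, let $D=\{r_1,\dots,r_j,q_1,\dots,q_k\}$. This set is connected by bidirected edges, and $x$ and $z$ have edges into it. Hence $D+z\subseteq\mathrm{pa}_{G_2}(b)$ is a bridge of $x,b$. But $G_1$ has $x*\!\!\to r_1$ and $b*\!\!\to z$, contradicting Lemma 7(2). ∎

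**Lemma 13.** *For any edge $ab$ and any test $(A,B\mid C)$, all order-preserving deletions of $ab$ that fail the test are equivalent.*

*Proof.* Let $U$ be the smallest closed set containing $A\cup B\cup C$. By (F4), $G^U=G[U]$.

*Step 1: reduction to $U$.* Let $H$ be an order-preserving deletion that fails the test. Then $C$ separates $A,B$ in $H$ but not in $G$. Ancestral sets of $H$ are closed, so $\mathrm{an}_H(U)=\mathrm{an}_H(A\cup B\cup C)$.

Take an active path from $A$ to $B$ in $G[U]$, and list its endpoints and non-colliders in order. They avoid $C$, and consecutive ones are joined by collider paths in $G[U]$. If no consecutive pair were separated in $H$ by the rest of $U$, then (F1) would give a walk from $A$ to $B$ avoiding $C$ in the augmented graph of $H$ on $\mathrm{an}_H(U)$. This is impossible. So some minimal collider path $\pi$ of $G[U]$ has endpoints that are separated in $H$ by the rest of $U$. By (F6), $\pi$ is a collider path in every member. It must therefore use the edge $ab$.

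Now suppose $H_i=G_i-ab$, $i=1,2$, are non-equivalent, order-preserving, and both fail the test. Let $\pi_1,\pi_2$ be their paths from Step 1, and take $\delta,z$ from Lemma 11. In $H_2$, all of $\delta$ lies in $\mathrm{an}(a,b)$. In $H_1$, all of it except $z$ does.

*Step 2: $z\in U$.* If $a$ is interior on $\pi_2$, then $a\notin\mathrm{an}_{G_2}(b)$, so $\delta$ is into $a$ in $H_2$. The same holds for $b$. Replacing $ab$ by $\delta$ in $\pi_2$ thus gives a walk in $H_2[\mathrm{an}(U)]$ whose only non-collider is $z$. Its endpoints are separated by the rest of $U$, so $z\in U$ by (F1).

*Step 3: contradiction.* Work in $H_1[\mathrm{an}(U)]$, which now contains the collider path $\delta$. Say that a node *reaches* $z$ if it equals $z$ or has a collider walk ending with an edge into $z$. By (F1), the endpoints of $\pi_1$ cannot both reach $z$. Let $x$ be one that does not. Name $a,b$ so that the subpath $\pi'$ of $\pi_1$ from $x$ to $a$ avoids $b$.

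Since $a$ reaches $z$ along $\delta$, we have $x\ne a$. So $a$ is a collider on $\pi_1$, and
$$a\notin\mathrm{an}_{G_1}(b),\qquad a\notin\mathrm{an}_{G_2}(b).\tag{1}$$
Since $x$ does not reach $z$, the path $\pi'$ avoids $z$, and $\delta$ starts with a directed edge $a\to v$. By (1) and acyclicity, $v$ is not a parent of $a$ or $b$. Hence $v=z$.

Let $p$ be the last node of $\pi'$ that is not a parent of $z$; it exists because $x$ is not one. Let $R$ be the set of nodes after $p$ on $\pi'$, with first node $p'$. Since $p*\!\!\to p'\to z$, the node $p$ is not a child of $z$. It is not a spouse of $z$, since $x$ would then reach $z$. So $p\not\sim z$, and $R\subseteq\mathrm{pa}_{G_1}(z)$ is a bridge of $p,z$.

In $G_2$ we also have $p*\!\!\to p'$, so Lemma 7 gives $R\subseteq\mathrm{pa}_{G_2}(z)$. In particular $a\to z$ in $G_2$. As $z\in\mathrm{an}_{G_2}(a,b)$, this contradicts (1) or acyclicity. ∎

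*Proof of Theorem 1.* Assume $\nu>n^2$. By Lemma 12, some edge has $M\ge\nu-n^2$ pairwise non-equivalent order-preserving deletions. Suppose the algorithm makes at most $Q$ tests. For any fixed random choices, Lemma 13 shows that its run on $G$ differs from its run on at most $Q$ of these deletions. It accepts $G$ with probability at least $2/3$, so it accepts a uniformly chosen one of them with probability at least $2/3-Q/M$. Hence $Q\ge M/3$. ∎

**An example.** Let $n\ge4$, and let $G$ be the DAG with edges $a\to b$, $u_i\to a$ and $u_i\to b$ for $i\le n-2$. Here $s=2$, so polynomially many tests rule out all other DAG classes. For any $S\subseteq\{u_1,\dots,u_{n-2}\}$, make every edge bidirected except those leaving $S$. The result is a member, since $\varnothing$ still separates each pair $u_i,u_j$. After deleting $ab$, the unique separator of $a,b$ is $S$. Thus $\nu_{ab}=2^{n-2}$.

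## 5 UPPER BOUND

> **Algorithm 1: Membership testing with latent confounders**
>
> 1. Perform all class-I and class-II tests. Return False if one fails.
> 2. For each edge of $G$, perform its class-III tests. Return False if one fails.
> 3. Return True.

Every member passes all tests, so it remains to prove the converse.

### 5.1 Class-I and Class-II CI Tests Certify Ancestral Relations

We use a criterion for membership that does not presuppose maximality. It is proved in Appendix B.

**Lemma 14.** *Let $F$ be an ancestral graph with the skeleton of a MAG $G$. Suppose that for every $x\not\sim y$:*

*(a) a node lying in no separator of $x,y$ in $G$ is a parent of neither in $F$;*

*(b) no bridge of $x,y$ in $G$ contains nodes $q,z$, possibly equal, with $x*\!\!\to q$ and $y*\!\!\to z$ in $F$.*

*Then $F$ is a MAG and $F\in[G]$.*

*Proof of Theorem 3.* There are $O(n^4)$ class-I and class-II tests, and by Lemma 7 they can be computed in polynomial time. Suppose $H$ passes them.

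Each $S_{xy}$ is then a minimal separator in $H$. So every edge of $H$ is in the skeleton of $G$, and ancestral sets of $H$ are closed. Define $F$ on the skeleton of $G$ by putting $u\to v$ if $u\in\mathrm{an}_H(v)$, and $u\leftrightarrow v$ if neither is an ancestor of the other in $H$. Then $F$ is ancestral, contains $H$, and has $\mathrm{an}_F=\mathrm{an}_H$. We verify the conditions of Lemma 14.

For (a), let $z$ lie in no separator of $x,y$ in $G$. By a class-I test, $S_{xy}+z$ is not a separator in $H$. So $z\notin\mathrm{an}_H(x,y)$ by (F3).

Suppose (b) fails. Let $X$ be a minimal closed set containing a pair $x,y$ for which it fails.

*Step 1: the structure of $X$.* Minimality gives $X\subseteq\mathrm{an}_G(x,y)\cap\mathrm{an}_H(x,y)$. Every bridge of $x,y$ lies in $S_{xy}\subseteq X$. Some bridge contains nodes $q,z$ with
$$q\notin\mathrm{an}_H(x),\qquad z\notin\mathrm{an}_H(y).\tag{2}$$
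Any such pair has $q\in\mathrm{an}_H(y)$ and $z\in\mathrm{an}_H(x)$. So $q\ne z$, and neither of $x,y$ is an ancestor of the other in $H$. It follows that neither is an $H$-ancestor of any other node of $X$.

Therefore $X-x$ and $X-y$ are closed, and (b) holds inside each of them. Condition (a) passes to induced subgraphs by (F3). Lemma 14 shows that $F$ and $G$ induce equivalent MAGs on $X-x$ and on $X-y$. Hence a subset of $X^\circ=X\setminus\{x,y\}$ spans $x,y$ in $F$ if and only if it does so in $G$. Every such set is a bridge in $G$, by (F2) and $X\subseteq\mathrm{an}_G(x,y)$.

*Step 2: choosing the tests.* Among pairs $q,z$ that lie in a common bridge and satisfy (2), choose one maximizing $|\mathrm{an}_H(q)|+|\mathrm{an}_H(z)|$. Let $W$ be the maximal bridge fixed for this pair in Definition 9. A proper $H$-descendant of $q$ in $W$ could replace $q$. So $q$ is not an $H$-ancestor of any other node of $W+x$. Likewise $z$ is not an $H$-ancestor of any other node of $W+y$.

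Let $\Delta$ be the district of $q$ in $F[X^\circ]$. Apply (T) in $F$ to the sinks $q,z$ of $W$, the sinks $x,q$ of $W+x$, and the sinks $z,y$ of $W+y$. This shows that $\Delta$ contains $z$, a spouse of $x$ and a spouse of $y$. It also shows that $W\subseteq W':=\Delta\cup\mathrm{pa}_{F[X]}(\Delta)$. By (T), the set $W'\subseteq X^\circ$ spans $x,y$ in $F$, so it is a bridge. Since $W$ is maximal,
$$W=\Delta\cup\mathrm{pa}_{F[X]}(\Delta).\tag{3}$$

*Step 3: contradiction.* Since $X$ is closed, the marginal $H^X$ is a subgraph of $F[X]$. The first class-II test gives a path in $H^X$ from $q$ to $x$ that is active given $W-q$. All its nodes are $H$-ancestors of $W+x$, so it avoids $y$ and is into $q$.

Follow this path from $q$. The colliders before its first non-collider lie in $\Delta$. That non-collider would have an edge into $\Delta$, so by (3) it would lie in $W-q$ and block the path. Hence the path is a collider path with interior in $\Delta$.

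The other two tests give, in the same way, collider paths from $q$ to $z$ and from $z$ to $y$, with interiors in $\Delta$ and with arrowheads at $q$ and $z$. Together the three form a collider walk from $x$ to $y$ in $H^X$ with interior in $W\subseteq S_{xy}$. So $S_{xy}$ does not separate $x,y$ in $H$, contradicting a class-I test. ∎

### 5.2 Class-III CI Tests Imply Membership

The following is proved in Appendix C.

**Proposition 15.** *For any edge $ab$, one representative of each class of deletions can be listed with polynomial delay.*

*Proof of Theorem 2.* Suppose $H\notin[G]$ passes the class-I and class-II tests. Then $H$ is a proper subgraph of the member $F$ from Theorem 3. We claim that $F-ab$ is a MAG for some edge $ab$ missing from $H$. By (F2) and (F3), it suffices to exclude an inducing path between $a$ and $b$.

If some missing edge is directed, say $a\to b$, choose it. On an inducing path, the neighbor $v$ of $b$ would satisfy $b*\!\!\to v$ and $v\in\mathrm{an}_F(a,b)=\mathrm{an}_F(b)$, which is impossible.

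Otherwise choose a missing edge $a\leftrightarrow b$ with $A=\mathrm{an}_F(a,b)$ minimal. Both $a$ and $b$ are sinks of $F[A]$, so any other edge inside $A$ has a strictly smaller ancestor set. Hence $F-ab$ and $H$ coincide on $A$, and $H$ has no inducing path. This proves the claim.

Since $H$ is a subgraph of the deletion $F-ab$, it fails the class-III test of that class by (F3). So Algorithm 1 is correct. The number of tests follows from Definitions 8–10, and the running time from Lemma 7 and Proposition 15. ∎

## 6 LEARNING VS. TESTING

*Proof of Theorem 5.* Let $n=2m+3$; for even $n$, add an isolated node. Take a set $B$ of $2m$ nodes, and three further nodes $x,x',y$. Split $B$ into pairs of *partners* $v,v'$, and make $x,x'$ partners. Join all non-partners in $B\cup\{x,x'\}$ by bidirected edges. For nonempty $P\subseteq B$, obtain $H_P$ by adding
$$v\to y\quad(v\in P),\qquad v\leftrightarrow y\quad(v\in B\setminus P).$$
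This graph is ancestral. It is a MAG, because $\varnothing$ separates partners and $P$ separates $y$ from $x$ and from $x'$.

Every mark is invariant. An arrowhead at $v\ne y$ on an edge from $u\neq y$ belongs to the unshielded collider $(u,v,u')$. An arrowhead at $y$ belongs to an unshielded collider $(v,y,v')$. The mark at $v$ on its edge to $y$ is then fixed by the unshielded triple $(x,v,y)$. So $H_P$ is alone in its class. Hence $\nu\le1$, and Theorem 2 gives $O(n^4)$ tests.

No nonempty subset of $B\cup\{x,x',y\}$ separates two partners. Indeed, every other node is a collider between them, except that for $x,x'$ the node $y$ is a child of one. By (F5), any separator $C$ of $y$ from $x$ or $x'$ has $C\cap B=P$. Since separation of sets is determined by separation of pairs, a test with conditioning set $C$ has the same answer for all $P\ne C\cap B$. Call this its default answer.

Fix $v\in B$. It is an ancestor of $y$ exactly when $v\in P$. Consider an algorithm that makes at most $Q$ tests, and fix its random choices. For all but $Q$ of the $4^m-1$ sets $P$, it receives only default answers and gives the same output. That output is correct for at most $4^m/2$ sets. Success probability $2/3$ therefore requires
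$$4^m/2+Q\ge\tfrac23(4^m-1),$$
so $Q\ge(4^m-4)/6=\Omega(2^n)$. ∎

## 7 DISCUSSION

With latent confounders, the ancestral claims of any equivalence class can be checked with polynomially many tests, even when finding a single such claim takes exponentially many. Exact membership is harder only because each edge must be shown to be present, and $\nu$ measures that cost.

Zhang et al. (2024) also asked about cyclic graphs. Under $\sigma$-separation, a graph with cycles and latent confounders has the same separations as an acyclic one (Mooij and Claassen, 2020), and hence as a MAG. Theorems 1 and 2 therefore settle membership testing in that setting too.

Our results assume faithfulness and an exact oracle. They do not cover selection bias or cyclic graphs under d-separation. When latent variables are present, Theorem 3 certifies ancestry but makes no claim that a particular directed edge is unconfounded. These extensions, and finite-sample bounds, are natural next steps.

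## A PROOF OF LEMMA 7

First, if $W\not\subseteq\mathrm{pa}(x)$, then $G[W+x]$ has a sink in $W$. Otherwise all nodes of $W$ are ancestors of $x$, so every collider path from $x$ in $G[W+x]$ is a single edge. Tightness would then give $W\subseteq\mathrm{pa}(x)$.

*(1)⇒(2).* If (2) fails, there are sinks $q\in W$ of $G[W+x]$ and $z\in W$ of $G[W+y]$. Tightness gives collider paths from $x$ to $q$, from $q$ to $z$ (omitted if $q=z$), and from $z$ to $y$. They have arrowheads at $q$ and $z$, so they form a collider walk. This contradicts (1).

*(2)⇒(3).* Say $W\subseteq\mathrm{pa}(y)$, and let $C$ miss some $v\in W$. Follow a collider path from $x$ to $v$ in $G[W+x]$ up to its first node in $W\setminus C$, then take the edge to $y$. This path is active given $C$.

*(3)⇒(4)* holds because a separator exists. *(4)⇒(1)* holds because a collider path with interior in $C$ is active given $C$.

For the last claim, let $W\subseteq\mathrm{pa}(y)$ be a bridge. If also $W\subseteq\mathrm{pa}(x)$, put $P=\mathrm{pa}(x)\cap\mathrm{pa}(y)$ and let $q$ be a sink of $G[W]$. Otherwise put $P=\mathrm{pa}(y)$ and let $q\in W$ be a sink of $G[W+x]$. Let $D$ be the district of $q$ in $G[P]$. In the second case, $x$ has an edge into $D$. In both cases, (T) shows that $(D\cup\mathrm{pa}(D))\cap P$ is a bridge containing $W$. Allowing for the symmetric case, all maximal bridges are among at most $3n$ explicit sets. ∎

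## B PROOF OF LEMMA 14

Consider a path $(x,q_1,\dots,q_k,z,y)$ that is discriminating in both graphs. If $z$ is a collider in $G$, then (a) gives $y*\!\!\to z$ in $F$. The other edge is also into $z$: by (a) if $k=0$, and because $q_k\to y$ if $k\ge1$. If $z$ is a non-collider in $G$, the interior is a bridge, so by (b) it is a non-collider in $F$. By (F5),
$$\text{whenever }F[Z]\text{ is a MAG, it is equivalent to }G[Z].\tag{4}$$

Suppose $F$ is not a MAG. Take a minimal $X$ such that $F[X]$ has an inducing path $\pi$ between some $x\not\sim y$. By minimality, every node is an ancestor of $x$ or $y$ in $F[X]$. If $x$ were an ancestor of $y$, the collider next to $y$ on $\pi$ would also be one, which is impossible. The same holds with $x,y$ exchanged. So $x,y$ are exactly the sinks of $F[X]$, and $\pi$ is bidirected.

We claim that $G[X]$ has no sink $t\notin\{x,y\}$. Suppose it does. Whenever $p\to t\to w$ in $F[X]$, the nodes $p,w$ are adjacent, because $F$ and $G$ agree on unshielded triples. So $p\to w$, and every node of $F[X-t]$ is still an ancestor of $x$ or $y$. Since $F[X-t]$ is a MAG, $x$ and $y$ lie in different districts $D_x,D_y$ of it. Thus $\pi$ passes through $t$.

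Let $w$ be a child of $t$ in $F[X]$. By symmetry, assume $w\notin D_x$. Write the part of $\pi$ from $x$ to $t$ as $x=r_0,\dots,r_j=t$, and let $r_i$ be its last node that is not a parent of $w$. It exists because $x$ is a sink. It is not a spouse of $w$, since $w\notin D_x$. It is not a child of $w$, since $r_i\leftrightarrow r_{i+1}\to w$. So $(r_i,\dots,r_j,w)$ is discriminating in $F$, with non-collider $t$.

Let $Z$ be the node set of this path. If $Z=X$, then $w=y$, and $y$ would have no spouse in $F[X]$, contrary to the existence of $\pi$. So $Z\ne X$, and $F[Z]$ is equivalent to $G[Z]$ by (4). Hence $t$ lies in every separator of $r_i,w$ in $G[Z]$. By (F2), it is an ancestor of one of them there. This contradicts $t$ being a sink and proves the claim.

By the claim and (F2), $G[X]$ has no collider path between $x$ and $y$. The interior $W$ of $\pi$ spans $x,y$ in $F$. Since $W+x$ and $W+y$ are proper subsets of $X$, it also spans $x,y$ in $G$ by (4). So $W$ is a bridge, and the two end edges of $\pi$ contradict (b). Thus $F$ is a MAG, and (4) gives $F\in[G]$. ∎

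## C PROOF OF PROPOSITION 15

For a linear order $\sigma$ of $V$, define $G_\sigma$ on the skeleton of $G$ as follows. Each edge has an arrowhead at its later endpoint, and has one at its earlier endpoint exactly when that arrowhead is invariant. Call $\sigma$ *admissible* if, for each node $v$, there is a member $G_v$ in which $v$ is not an ancestor of any earlier node.

**Lemma 16.** *The order $\sigma$ is admissible if and only if $G_\sigma\in[G]$. Hence admissibility can be decided in polynomial time.*

*Proof.* If $G_\sigma$ is a member, take $G_v=G_\sigma$ for all $v$.

Conversely, let $\sigma$ be admissible. Directed edges of $G_\sigma$ point forward and have no invariant arrowhead at their start, so $G_\sigma$ is ancestral by (F9). We apply Lemma 14.

For (a), a node in no separator of $x,y$ is an ancestor of neither in any member. Its arrowheads on edges to $x$ and $y$ are therefore invariant.

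For (b), suppose $x*\!\!\to q$ and $y*\!\!\to z$ in $G_\sigma$, with $q,z$ in a common bridge. Every arrowhead at a node $v$ in $G_\sigma$ is also present in $G_v$. If one of the two arrowheads is invariant, then $G_z$ or $G_q$ has both, contradicting Lemma 7. Otherwise $x$ precedes $q$ and $y$ precedes $z$. The later node $v$ of $q,z$ is then an ancestor of neither $x$ nor $y$ in $G_v$, again contradicting Lemma 7. ∎

Fix a member $G_0$ with only invariant bidirected edges, and a topological order $\lambda$ of $G_0$. For $Z\supseteq\{a,b\}$, define the polynomial-time procedure $\mathrm{Probe}(Z)$:

1. Start with $\sigma=\lambda$ and the initial segment $A=V$. While some $v\in A\setminus Z$ can be moved to the end of the segment $A$ keeping $\sigma$ admissible, move it and remove it from $A$.
2. For each nonempty $T\subseteq\{a,b\}$, form $\rho$ from $\sigma$ by listing $A\setminus T$ in the order $\lambda$, then $T$, then $V\setminus A$ as before. Return $G_\rho-ab$ if $\rho$ is admissible and $A\setminus\{a,b\}$ separates $a,b$ in this graph.

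Any graph returned is a deletion.

**Lemma 17.** *Let $H^*=G^*-ab$ be a deletion and $A^*=\mathrm{an}_{G^*}(a,b)$. If $Z\subseteq A^*$, then $\mathrm{Probe}(Z)$ returns a deletion, and $Z\subseteq A\subseteq A^*$.*

*Proof.* Suppose $A\not\subseteq A^*$ after step 1. Choose $v\in A\setminus A^*$ with no proper $G^*$-descendant in $A$. Moving $v$ to the end of $A$ is admissible, since we may take $G_v=G^*$ and no other node gains a predecessor. This contradicts termination.

In step 2, let $T$ be the set of sinks of $G^*[A^*]$. The order $\rho$ is admissible: use $G_0$ for nodes of $A\setminus T$, $G^*$ for nodes of $T$, and the previous members for the rest. Since $A$ is ancestral in $G_\rho$, by (F1) it suffices to exclude a collider path between $a$ and $b$ in $G_\rho[A]-ab$.

If $T$ is a singleton, say $\{b\}$, every neighbor of $b$ in $A$ is a parent of $b$ in $G^*$, and hence in $G_\rho$. No such path then exists.

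If $T=\{a,b\}$, such a path is bidirected. Consider one of its edges $u\leftrightarrow v$, with $u$ earlier, so that the arrowhead at $u$ is invariant. If $v\in T$, the edge is bidirected in $G^*$, because $v$ is a sink of $G^*[A^*]$. Otherwise $u$ precedes $v$ in $\lambda$, so the edge is bidirected in $G_0$ and hence in $G^*$. The path would thus be inducing in $H^*$, which is impossible. ∎

*Proof of Proposition 15.* Start a queue with the result, if any, of $\mathrm{Probe}(\{a,b\})$. When a deletion $H$ leaves the queue, output it and call $\mathrm{Probe}(K(H)\cup\{a,b,v\})$ for every $v$. Enqueue each result whose set $K$ is new, keeping these sets in a search tree. By Lemmas 7 and 11, no class is repeated and the delay is polynomial.

To see that every class appears, fix $H^*$ and $A^*$ as in Lemma 17. By that lemma and Lemma 7, the first output $H$ has $K(H)\subseteq A^*$. Among outputs with this property, choose $H$ with $K(H)$ largest. Suppose $H$ is not equivalent to $H^*$, and take $\delta,z$ from Lemma 11.

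If $z$ were a non-collider in $H$, then $z\in K(H)\subseteq A^*$. It would lie in the separator $A^*\setminus\{a,b\}$ of $H^*$, and so be a non-collider there too. Hence $z$ is a collider in $H$ and a non-collider in $H^*$, which gives $z\in A^*\setminus K(H)$. The other interior nodes of $\delta$, if any, form a bridge in $H$ and so lie in $K(H)$.

By Lemma 17, $\mathrm{Probe}(K(H)\cup\{a,b,z\})$ returns a deletion $H'$ with a separator $C$ satisfying $K(H)+z\subseteq C\subseteq A^*$. Whether a set spans $a,b$ does not involve the edge $ab$, so all deletions have the same spanning sets. The bridges of $H$ and the interior of $\delta$ are spanning sets inside $C$. By Lemma 7 they are bridges of $H'$, and
$$K(H)+z\subseteq K(H')\subseteq C\subseteq A^*.$$
This contradicts the choice of $H$. ∎
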